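# Learning Gaussian Bayesian Networks from Subquadratically Many Samples by Recombining Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a Gaussian Bayesian network on $m$ nodes whose graph is unknown and has in-degree at most $d$. Exhaustive search needs a sample size nearly linear in $m$. For $d\ge2$, known polynomial-time methods improve on the $m^2$ samples needed by the sample covariance only under further conditions, such as strong faithfulness, equal noise variances, or bounded eigenvalues. We break this quadratic barrier without such conditions. Our algorithm reaches Kullback–Leibler error $\varepsilon$ from $\tilde{\mathcal O}\big(d\,(m/\varepsilon)^{2-1/(d+1)}\big)$ samples, with only logarithmic dependence on the condition number. Its running time is a polynomial whose degree does not depend on $d$. A second algorithm satisfies an oracle inequality for every Gaussian distribution, even with far fewer samples than nodes. Both rest on a new property of the $\ell_0$-penalized likelihood: a few random local minima jointly contain near-copies of almost all of the true structural equations.

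## 1. Introduction

A Gaussian Bayesian network with $m$ nodes and at most $d$ parents per node has $\mathcal O(md)$ parameters, while a general Gaussian has order $m^2$. If its directed acyclic graph (DAG) is known, $\tilde{\mathcal O}(md/\varepsilon)$ samples give Kullback–Leibler (KL) error $\varepsilon$, and this is nearly optimal (Bhattacharyya et al., 2022). If the DAG is unknown, sparsity can still be exploited by searching over all DAGs, as the $\ell_0$-penalized maximum likelihood estimator does (van de Geer and Bühlmann, 2013). Optimizing a score over DAGs is, however, NP-hard in general (Chickering, 1996). We ask whether an efficient algorithm can profit from sparsity when the model has no other favorable structure.

Existing efficient methods fall into three groups. The first recovers the graph, under strong faithfulness (Kalisch and Bühlmann, 2007) or under equal noise variances and a lower bound on the edge weights (Chen et al., 2019; Daskalakis et al., 2025). The second uses only the sparsity of the precision matrix. Its estimation bounds require bounded eigenvalues (Rothman et al., 2008), and the variants free of the condition number concern graph recovery under a minimum edge strength (Misra et al., 2020; Kelner et al., 2020). The third restricts the graph: for $d=1$, the Chow–Liu algorithm is nearly optimal (Wang et al., 2024).

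Our starting point is the work of Xu, Küçükyavuz, Shojaie and Taeb (2024), who apply coordinate descent to the $\ell_0$-penalized likelihood. They argue that all local minima are asymptotically optimal in objective value, and they leave statistical guarantees open. Their analysis compares a local minimum with the saturated model, and it requires bounded eigenvalues and more than $m^2$ samples. They also observe that different orderings of the variables lead to very different local minima. We turn this diversity into an estimator.

**Contributions:** We prove three results.

1. Local minima from random orderings jointly approximate almost all of the true structural equations. The number of orderings needed does not depend on $m$ when the total correlation per node is bounded (Theorem 1).
2. A convex program that recombines candidate equations has excess risk per node of order $(d\log(mn)/n)^{(d+1)/(2d+1)}$ from $n$ samples, relative to the best DAG of in-degree $d$. This holds under misspecification and for $n\ll m$ (Theorem 2).
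3. An algorithm with running time $n^{\mathcal O(1)}$, uniformly in $d$, learns the distribution from $\tilde{\mathcal O}(d\,m^{2-1/(d+1)})$ samples (Theorem 3).

Conditioning enters only through the total correlation per node, which is at most the logarithm of the condition number. Edges may be arbitrarily weak, paths may cancel, and out-degrees are unrestricted. To our knowledge, no polynomial-time method using $o(m^2)$ samples was known in this generality, even for $d=2$.

Our estimators return a distribution rather than a sparse DAG, which is not identifiable under these assumptions. We do not reach the nearly linear sample size of exhaustive search, and the methods above remain better for trees and for well-conditioned models.

Several ideas are borrowed. The use of random subsets is related to information-set decoding (Prange, 1962), the entropy argument of Katz and Trevisan (2000), and pinning lemmas (Montanari, 2008). The risk analysis combines the stratified form of Maurey's sampling argument (Makovoz, 1996) with the method of Barron and Cover (1991). Eigenvalue-free bounds for maximum likelihood over a cone of precision matrices appear in Soloff et al. (2020). Enlarging a dictionary so that ill-conditioned sparse vectors have small $\ell_1$ norm follows Kelner et al. (2023).

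## 2. Problem Setup

Let $V=\{1,\dots,m\}$ and $1\le d<m$. Let $X\sim\mathcal P^\star=\mathcal N(0,\Sigma^\star)$, where $\Sigma^\star$ is positive definite with inverse $\Theta^\star$. The model is *well specified* if
$$X=B^{\star\top}X+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega^\star),$$
where $\Omega^\star$ is diagonal and $B^\star$ is supported on a DAG $\mathcal G^\star$ of in-degree at most $d$. We observe two independent samples of size $n$, with sample covariances $\hat\Sigma_1$ and $\hat\Sigma_2$. The symbols $C$ and $c$ denote positive absolute constants that may change between occurrences. Running times count arithmetic operations and standard matrix decompositions.

For a covariance matrix $\Sigma$, Xu et al. (2024) write the penalized likelihood problem as
$$\min_\Gamma\ -2\sum_j\log\Gamma_{jj}+\operatorname{tr}(\Gamma\Gamma^\top\Sigma)+\lambda^2\|\Gamma-\operatorname{diag}(\Gamma)\|_{\ell_0},\tag{1}$$
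where the off-diagonal support of $\Gamma$ must be acyclic. The fitted precision matrix is $\Gamma\Gamma^\top$, and column $j$ of $\Gamma$ is the normalized structural equation of node $j$.

**Definition 1 (Regression columns).** Given a positive definite $\Sigma$, equip $\mathbb R^m$ with the inner product $\langle u,v\rangle=u^\top\Sigma v$ and its norm $\|\cdot\|$. For $T\subseteq V$, let $\Pi_T$ be the orthogonal projection onto the vectors supported on $T$. With $e_j$ the $j$th coordinate vector, set
$$r_{j|T}=(I-\Pi_T)e_j,\qquad \sigma_{j|T}=\|r_{j|T}\|,\qquad \gamma_{j|T}=r_{j|T}/\sigma_{j|T}\quad(j\notin T).$$
For $j\in T$, set $r_{j|T}=0$.

Thus $\sigma_{j|T}^2$ is the conditional variance of $X_j$ given $X_T$. For a DAG $\mathcal G$ with parent sets $\mathrm{pa}(j)$, write $\gamma_j=\gamma_{j|\mathrm{pa}(j)}$ and $\sigma_j=\sigma_{j|\mathrm{pa}(j)}$. The best Gaussian model on $\mathcal G$ has precision matrix $\sum_j\gamma_j\gamma_j^\top$, and the KL divergence from $\mathcal N(0,\Sigma)$ to it is
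$$K(\mathcal G)=\tfrac12\Big(\sum_j\log\sigma_j^2-\log\det\Sigma\Big).$$

**Definition 2 (Total correlation per node).** Let $\Lambda=\frac1m\big(\sum_j\log\Sigma_{jj}-\log\det\Sigma\big)$.

Unless stated otherwise, these definitions are applied with $\Sigma=\Sigma^\star$. The quantity $\Lambda$ is scale invariant and lies between zero and the logarithm of the condition number. In a well-specified model it is the average of $-\log(1-R_j^2)$ over the structural equations. For example, with unit weights and noise variances, an outward star has $\Lambda\le\log2$ and a path has $\Lambda\le\log m$. Both have condition number of order $m^2$.

For a precision matrix $\Theta$, let $\mathrm{KL}(\Theta)$ be the KL divergence from $\mathcal P^\star$ to $\mathcal N(0,\Theta^{-1})$. We also use the Rényi divergence of order $1/2$,
$$D(\Theta)=\log\det\frac{\Theta+\Theta^\star}{2}-\frac12\log\det\Theta-\frac12\log\det\Theta^\star .$$
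The squared total variation distance between the two distributions is at most $D(\Theta)$.

Finally, a *$p$-random set* contains each node independently with probability $p$.

## 3. A Convex Algorithm for Recombining Structural Equations

### 3.1 Mixing parent sets without acyclicity constraints

For $S\subseteq V\setminus\{j\}$ with $|S|\le d$, let $\hat r_{j|S}$, $\hat\sigma_{j|S}$ and $\hat\gamma_{j|S}$ be the least-squares versions of Definition 1, computed from $\hat\Sigma_1$. They exist almost surely when $n>d$. Write $\|v\|_n^2=v^\top\hat\Sigma_1v$.

Each node chooses a probability distribution over its parent sets. That is, we consider
$$\mathcal W=\Big\{w\ge0:\ \sum_Sw_{j,S}=1\text{ for all }j\Big\},\qquad \Theta(w)=\sum_{j,S}w_{j,S}\,\hat\gamma_{j|S}\hat\gamma_{j|S}^\top .$$
The negative log-likelihood on the second sample is $\ell(\Theta)=\operatorname{tr}(\Theta\hat\Sigma_2)-\log\det\Theta$, and $\ell(\Theta(w))$ is convex in $w$. When $w$ selects the parent sets of a DAG, $\Theta(w)$ has the form $\Gamma\Gamma^\top$ used in (1). Other choices of $w$ can be much more complex, so a penalty is needed.

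### 3.2 Anchors and full algorithm description

We penalize the distance from each column to a short list of *anchors*. Each anchor is obtained by regressing the node on a small random set of variables, as happens when the node comes early in a random ordering.

**Algorithm 1 (Anchored recombination).** The inputs are $\hat\Sigma_1$, $\hat\Sigma_2$, $d$, and a number $N\in[1,n]$.

1. Let $g\ge d$ be the largest integer with $\binom gd\le N$. Give each node an independent uniform color from $\{1,\dots,g\}$.
2. For each set $J$ of $d$ colors, let $T_J$ be the set of nodes with a color in $J$. For each node $j$, let $\xi_{j,J}=\hat\gamma_{j|S}$, where $S$ minimizes $\hat\sigma_{j|S}$ over $S\subseteq T_J\setminus\{j\}$ with $|S|\le d$.
3. Set $\rho_{j,S}=\min_J\|\hat\gamma_{j|S}-\xi_{j,J}\|_n$ and
$$\mathrm{pen}(w)=\frac{16}N\sum_{j,S}w_{j,S}\,\rho_{j,S}^2 .$$
4. Minimize $\ell(\Theta(w))+\mathrm{pen}(w)$ over $\mathcal W$ to additive accuracy $1/n$. Return $\hat\Theta=\Theta(\hat w)$.

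**Remark 1 (Running time).** Step 4 has at most $m^{d+1}$ variables, and its linear coefficients are $\mathcal O(1)$ with high probability, by (6) below applied to both samples. Mixing $w$ with a fraction $\theta$ of the uniform weights then increases the objective by $\mathcal O(m\theta)$. On the resulting set, the partial derivatives of the log-determinant are at most $1/w_{j,S}\le m^d/\theta$. Projected gradient descent therefore takes time polynomial in $m^d$ and $n$, whatever the condition number.

## 4. Landscape and Risk Guarantees

### 4.1 Random local minima contain the true equations

For an ordering $\pi$ of $V$, let $\Gamma^\pi$ have columns $\Gamma^\pi_j=\gamma_{j|S}$, where $S$ is the set of predecessors of $j$ in $\pi$. Then $\Gamma^\pi\Gamma^{\pi\top}=\Sigma^{-1}$, so $\Gamma^\pi$ minimizes the unpenalized part of (1). Small perturbations cannot shrink its support. Hence $\Gamma^\pi$ is a local minimizer of (1) for every $\lambda$, although it may be dense.

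**Theorem 1 (Overlap with random local minima).** *Let $\Sigma$ be positive definite and let $\mathcal G$ be a DAG of in-degree at most $d$. Let $\pi_1,\dots,\pi_R$ be independent uniform orderings. For every $p\in(0,1/2]$,*
$$\mathbb E\,\frac1m\sum_{j}\min_{r\le R}\|\Gamma_j^{\pi_r}-\gamma_j\|^2\le\frac{2K(\mathcal G)}m+2p\Lambda+4\exp\Big(-\frac{Rp^{d+1}}{d+1}\Big).$$

In a well-specified model, $K(\mathcal G^\star)=0$. The average squared error is then at most $\eta\in(0,1)$ as soon as
$$R\ge(d+1)\big(4(1+\Lambda)/\eta\big)^{d+1}\log(8/\eta).$$
The norm has a causal meaning. Shifting $\epsilon_j$ by one standard deviation changes the mean of $u^\top X$ by $\langle u,\gamma_j\rangle$. An approximation to $\gamma_j$ therefore approximates the effect of node $j$ on every standardized linear outcome.

The proof relies on the following lemma. Adjusting for a descendant distorts a structural equation, but one set of variables can cause only limited distortion in total.

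**Lemma 1.** *Let $\Sigma$ be positive definite, let $\mathcal G$ be any DAG, and let $T$ be $p$-random with $p\le1/2$. Define*
$$h_j=\mathbb E\log\frac{\sigma_j^2}{\sigma^2_{j|\mathrm{pa}(j)\cup(T\setminus\{j\})}}.$$
*Then $\sum_jh_j\le2K(\mathcal G)+2pm\Lambda$.*

*Proof.* Fix $T$. List the nodes of $T$ first, followed by the other nodes in a topological order of $\mathcal G$. The determinant of $\Sigma$ is the product of the successive conditional variances. Since conditioning on fewer variables cannot decrease a variance,
$$\log\det\Sigma\le\sum_{a\in T}\log\Sigma_{aa}+\sum_{j\notin T}\log\sigma^2_{j|\mathrm{pa}(j)\cup T}.$$
Substituting $\log\det\Sigma=\sum_j\log\sigma_j^2-2K(\mathcal G)$ gives
$$\sum_{j\notin T}\log\frac{\sigma_j^2}{\sigma^2_{j|\mathrm{pa}(j)\cup T}}\le2K(\mathcal G)+\sum_{a\in T}\log\frac{\Sigma_{aa}}{\sigma_a^2}.$$
The event $j\notin T$ is independent of $T\setminus\{j\}$. Taking expectations,
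$$(1-p)\sum_jh_j\le2K(\mathcal G)+p\big(m\Lambda-2K(\mathcal G)\big).$$
Divide by $1-p$. ∎

To pass from variances to distances, let $\mathrm{pa}(j)\subseteq S\subseteq V\setminus\{j\}$ and $h=\log(\sigma_j^2/\sigma_{j|S}^2)$. Then
$$(I-\Pi_S)\gamma_j=r_{j|S}/\sigma_j=e^{-h/2}\gamma_{j|S},\tag{2}$$
and consequently
$$\|\Pi_S\gamma_j\|^2=1-e^{-h}\le h,\qquad\|\gamma_{j|S}-\gamma_j\|^2=2(1-e^{-h/2})\le h.\tag{3}$$

*Proof of Theorem 1.* Generate each ordering by sorting independent uniform marks $t_a\in[0,1]$. Call an ordering good for $j$ if $t_j\le p$ and $t_a<t_j$ for all $a\in\mathrm{pa}(j)$. With $k=|\mathrm{pa}(j)|$, this has probability $p^{k+1}/(k+1)\ge p^{d+1}/(d+1)$.

If no ordering is good for $j$, bound its squared error by 4. Otherwise, take the first good ordering. This choice depends only on the marks of $j$ and its parents, so all other marks remain independent and uniform. The predecessors of $j$ include $\mathrm{pa}(j)$ and are contained in $\{a\ne j:t_a\le p\}$. By (3) and monotonicity of conditional variances, the expected squared error is at most $h_j$. Sum over $j$ and apply Lemma 1. ∎

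### 4.2 Risk guarantees

Let $\tau=d\log(mn)/n$.

**Theorem 2 (Oracle inequality).** *Let $\Sigma^\star$ be any positive definite matrix, and suppose $\tau\le c$. There is an event $\mathcal E$, determined by the first sample and of probability at least $1-1/(mn)$, with the following property. For every DAG $\mathcal G$ of in-degree at most $d$, the output of Algorithm 1 satisfies*
$$\mathbb E[D(\hat\Theta)\mid\mathcal E]\le\Big(1+\frac CN\Big)K(\mathcal G)+Cm\Big(N\tau+\frac{\min\{1,(1+\Lambda)N^{-1/d}\}}N\Big).\tag{4}$$
*In particular, for $N=\tau^{-d/(2d+1)}$,*
$$\mathbb E[D(\hat\Theta)\mid\mathcal E]\le\Big(1+\frac CN\Big)K(\mathcal G)+Cm(1+\Lambda)\,\tau^{\frac{d+1}{2d+1}}.\tag{5}$$

The choice $N=\tau^{-1/2}$ gives a remainder $Cm\sqrt\tau$ with no dependence on $\Lambda$. That remainder vanishes only when $n\gg m^2$. The exponent in (5) exceeds $1/2$, and this is what breaks the quadratic barrier. By Markov's inequality, in a well-specified model, $D(\hat\Theta)\le\varepsilon\le1$ with probability at least $0.9$ once
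$$\frac n{\log(mn)}\ge Cd\Big(\frac{m(1+\Lambda)}\varepsilon\Big)^{2-\frac1{d+1}}.$$

We first define $\mathcal E$. For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to each whitened set of $\min\{2d+1,m\}$ variables and take a union bound. With probability at least $1-1/(mn)$,
$$|u^\top\hat\Sigma_1v-\langle u,v\rangle|\le\delta\|u\|\|v\|\quad\text{whenever }|\operatorname{supp}u\cup\operatorname{supp}v|\le2d+1,\tag{6}$$
where $\delta=C\sqrt\tau\le1/2$. Let $\mathcal E$ be this event.

Fix $\mathcal G$. Let $\bar w\in\mathcal W$ select its parent sets, and let $\bar\Theta=\Theta(\bar w)$. The next lemma shows that $\bar w$ fits well and pays a small penalty.

**Lemma 2.** *On $\mathcal E$, we have $\mathrm{KL}(\bar\Theta)\le K(\mathcal G)+Cm\tau$. Moreover, with the expectation taken over the coloring,*
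$$\mathbb E\sum_j\rho^2_{j,\mathrm{pa}(j)}\le C\big(K(\mathcal G)+m\tau+m\min\{1,(1+\Lambda)N^{-1/d}\}\big).$$

*Proof.* Suppose $\mathrm{pa}(j)\subseteq T\subseteq V\setminus\{j\}$. Let $S\subseteq T$ satisfy $|S|\le d$ and $\hat\sigma_{j|S}\le\hat\sigma_{j|\mathrm{pa}(j)}$. Write
$$v=\hat r_{j|S}/\sigma_j=\gamma_j+b,$$
so that $b$ is supported on $S\cup\mathrm{pa}(j)\subseteq T$. Least squares gives $\|v\|_n\le\|\gamma_j\|_n$. Hence, by (6),
$$\tfrac12\|b\|^2\le\|b\|_n^2\le-2\gamma_j^\top\hat\Sigma_1b\le2\big(\|\Pi_T\gamma_j\|+\delta\big)\|b\|.$$
Also $\hat\gamma_{j|S}=v/\|v\|_n$ and $|1-\|v\|_n|\le\|b\|_n+\delta$. Therefore
$$\|\hat\gamma_{j|S}-\gamma_j\|_n\le2\|b\|_n+\delta\le C\big(\|\Pi_T\gamma_j\|+\delta\big).\tag{7}$$

Taking $S=T=\mathrm{pa}(j)$ and using (6) gives $\|\hat\gamma_{j|\mathrm{pa}(j)}-\gamma_j\|\le C\delta$. Write $\hat\gamma_{j|\mathrm{pa}(j)}=\alpha_j\gamma_j+u_j$, where $u_j$ is supported on $\mathrm{pa}(j)$ and is therefore orthogonal to $\gamma_j$. Then $\|u_j\|\le C\delta$, and (6) gives $\alpha_j^{-2}=\hat\sigma^2_{j|\mathrm{pa}(j)}/\sigma_j^2\in[1-\delta,1+\delta]$. Since $\mathcal G$ is acyclic, $\det\bar\Theta=\prod_j\alpha_j^2/\sigma_j^2$. Thus
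$$2\,\mathrm{KL}(\bar\Theta)=2K(\mathcal G)+\sum_j\big(\alpha_j^2-1-\log\alpha_j^2+\|u_j\|^2\big)\le2K(\mathcal G)+Cm\delta^2,$$
which is the first claim.

For the second claim, put $p=d/g$. Maximality of $g$ gives $N<\binom{g+1}d\le(2e/p)^d$, so $p\le2eN^{-1/d}$. The sum in question is always at most $4m$, which suffices if $p>1/2$.

Suppose $p\le1/2$. For each $j$, choose a set $J$ of $d$ colors containing the colors of its parents, by a rule that depends only on those colors. Then $T_J\setminus\{j\}$ has the law of $\mathrm{pa}(j)\cup(T\setminus\{j\})$ for a $p$-random $T$. Apply (7) to both $\xi_{j,J}$ and $\hat\gamma_{j|\mathrm{pa}(j)}$. Together with (3), this gives
$$\mathbb E\rho^2_{j,\mathrm{pa}(j)}\le C(h_j+\delta^2).$$
Lemma 1 and the bound $4m$ complete the proof. ∎

It remains to show that the penalty controls overfitting. For positive semidefinite $\Theta$, define
$$Z(\Theta)=2\log\det\frac{I+\Sigma^\star\Theta}2-\operatorname{tr}\big((\Theta-\Theta^\star)\hat\Sigma_2\big).$$
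A Gaussian integral gives $\mathbb E\,e^{nZ(\Theta)/4}=1$ for each fixed $\Theta$. For positive definite $\Theta$, direct substitution gives
$$2D(\Theta)=Z(\Theta)+\ell(\Theta)-\ell(\Theta^\star).\tag{8}$$

**Lemma 3.** *Fix a first sample in $\mathcal E$ and a coloring. With the expectation taken over the second sample,*
$$\mathbb E\sup_{w\in\mathcal W}\big\{Z(\Theta(w))-\mathrm{pen}(w)\big\}\le CmN\tau.$$

*Proof.* For symmetric $H$, write $\|H\|_\star=\|\Sigma^{\star1/2}H\Sigma^{\star1/2}\|_F$. Partition the parent sets of each node into at most $N$ cells, according to their nearest anchor. If $\gamma=\hat\gamma_{j|S}$ has nearest anchor $\xi$, then (6) gives $\|\gamma\|^2,\|\xi\|^2\le2$ and $\|\gamma-\xi\|^2\le2\rho_{j,S}^2$. Hence
$$\|\gamma\gamma^\top\|_\star\le2,\qquad\|\gamma\gamma^\top-\xi\xi^\top\|_\star^2\le16\rho_{j,S}^2.\tag{9}$$

Fix $w\in\mathcal W$. For each cell $q$ of total weight $W_q>0$, do the following, independently across cells.

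- Draw $N_q=\lceil NW_q\rceil$ independent members of the cell, with probabilities $w_{j,S}/W_q$. Let $H_q$ be the average of their matrices $\hat\gamma_{j|S}\hat\gamma_{j|S}^\top$.
- Independently round $W_q$ to an adjacent point $\tilde W_q$ of $\{0,1/n,\dots,1\}$, so that its mean is $W_q$.

Let $\tilde\Theta=\sum_q\tilde W_qH_q$, and let $\tilde{\mathbb E}$ denote expectation over this sampling. Then $\tilde\Theta$ is positive semidefinite and $\tilde{\mathbb E}\tilde\Theta=\Theta(w)$.

The error in cell $q$ is the sum of the uncorrelated terms $(\tilde W_q-W_q)H_q$ and $W_q(H_q-\tilde{\mathbb E}H_q)$. By (9), their mean squared norms are at most $n^{-2}$ and $(16W_q/N_q)\sum_{S\in q}w_{j,S}\rho_{j,S}^2$, respectively. Since $W_q/N_q\le1/N$,
$$\tilde{\mathbb E}\|\tilde\Theta-\Theta(w)\|_\star^2\le mN/n^2+\mathrm{pen}(w).\tag{10}$$

Each node uses at most $2N$ draws from at most $m^d$ parent sets, and at most $N$ rounded weights. So $\tilde\Theta$ lies in a finite set $\mathcal F$ that depends on neither $w$ nor the second sample, with
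$$\log|\mathcal F|\le m\big(2N\log(m^d+1)+N\log(n+1)\big)\le CmNn\tau.$$

On the positive semidefinite cone, the second derivative of $\log\det(I+\cdot)$ in a symmetric direction $H$ is at least $-\|H\|_F^2$. Taylor's theorem and (10) give
$$Z(\Theta(w))\le\tilde{\mathbb E}Z(\tilde\Theta)+\tilde{\mathbb E}\|\tilde\Theta-\Theta(w)\|_\star^2\le\max_{\mathcal F}Z+mN/n^2+\mathrm{pen}(w).$$
Finally, $\mathbb Ee^{nZ/4}=1$ and Jensen's inequality imply $\mathbb E\max_{\mathcal F}Z\le(4/n)\log|\mathcal F|$. ∎

*Proof of Theorem 2.* By (8) and the near-optimality of $\hat w$,
$$2D(\hat\Theta)\le\sup_{w}\big\{Z(\Theta(w))-\mathrm{pen}(w)\big\}+\ell(\bar\Theta)-\ell(\Theta^\star)+\mathrm{pen}(\bar w)+\frac1n .$$
Fix a first sample in $\mathcal E$, and average over the second sample and the coloring. Lemma 3 bounds the supremum. The difference $\ell(\bar\Theta)-\ell(\Theta^\star)$ has mean $2\,\mathrm{KL}(\bar\Theta)$. Lemma 2 bounds this quantity and the mean of $\mathrm{pen}(\bar w)$. Adding the bounds proves (4), and substituting the stated $N$ proves (5). ∎

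## 5. Removing the Search over Parent Sets

Algorithm 1 enumerates $m^d$ parent sets per node. We now obtain the same exponent in the sample size from ordinary regressions on random sets, followed by one lasso.

**Theorem 3 (Subquadratic learning in fully polynomial time).** *Suppose the model is well specified, and let $\varepsilon\in(0,1]$. There is an absolute constant $C_1$ such that, if*
$$\frac n{\log n}\ge C_1\,d\,(1+\Lambda)\Big(\frac m\varepsilon\Big)^{2-\frac1{d+1}},\tag{11}$$
*then with probability at least $0.9$, Algorithm 2 returns a positive definite $\hat\Theta$ with $\mathrm{KL}(\hat\Theta)\le\varepsilon$. Its running time is $n^{\mathcal O(1)}$, with an absolute exponent.*

To state the algorithm, write $u\odot v=(uv^\top+vu^\top)/2$ and set
$$M=m/\varepsilon,\qquad p=M^{-1/(d+1)},\qquad L=\lceil2p^{-d}\log(100m)\rceil,\qquad Q=\lceil M^6n\rceil.$$
Below, $C_2$ and $C_3$ are sufficiently large absolute constants.

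In the algorithm and its proof, Definition 1 is applied with $\Sigma=\hat\Sigma_1$. We make that inner product Euclidean by representing a vector $v$ as $\hat\Sigma_1^{1/2}v$. Accordingly, a precision matrix $\Theta$ is represented as $\hat\Sigma_1^{1/2}\Theta\hat\Sigma_1^{1/2}$, and a covariance matrix $\Sigma$ as $\hat\Sigma_1^{-1/2}\Sigma\hat\Sigma_1^{-1/2}$. This change of coordinates preserves KL divergences.

**Algorithm 2 (Recombination without subset search).** The inputs are $\hat\Sigma_1$, $\hat\Sigma_2$, $d$ and $\varepsilon$. If $n\ge C_2M^2$, return $\hat\Sigma_1^{-1}$. Otherwise:

1. Draw independent $p$-random sets $T_1,\dots,T_Q$ and $T_1',\dots,T_L'$.
2. Let $\bar\Pi=Q^{-1}\sum_i\Pi_{T_i}$, and let $U$ be the span of its eigenvectors with eigenvalue above $1/2$. Let $A$ equal $(I-\bar\Pi)^{-1}$ on $U^\perp$ and zero on $U$.
3. Let $\mathcal D$ consist of the vectors $Av/\|v\|$, where $v$ ranges over all nonzero vectors of the forms $r_{a|T_i}$, $r_{a|T_l'}$ and $r_{a|T_i}-r_{a|T_l'}$.
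4. Let $\mathcal S$ be the span of the matrices $u\odot v$ with $u\in U$ and $v\in\mathbb R^m$, together with all matrices $(Ar_{j|T_l'})(Ar_{j|T_l'})^\top$.
5. Put $Y=2I-\hat\Sigma_2$ and $\mu=C_3\sqrt{\log n/n}$. To additive accuracy $1/n$, minimize
$$\|Y-\Theta\|_F^2+2\mu\|\beta\|_1\quad\text{over}\quad\Theta=\Theta_0+\sum_{u,v\in\mathcal D}\beta_{uv}\,u\odot v,\quad\Theta_0\in\mathcal S.$$
Return the resulting $\hat\Theta$ in the original coordinates.

The proof is given in Appendix A. Its main step shows that, up to the low-dimensional space $U$, each true column is an anchor plus a combination of dictionary vectors whose $\ell_1$ norm is small on average.

## 6. Discussion

A single local minimum of the $\ell_0$-penalized likelihood may say little about the true network. A modest number of random local minima contain almost all of its structural equations. Recombining such equations gives efficient estimators that benefit from sparsity without faithfulness, assumptions on the noise variances, or bounded eigenvalues.

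The main open question is the best exponent attainable in polynomial time. For fixed $d\ge2$ and polylogarithmic $\Lambda$, it lies between $1$ and $2-1/(d+1)$. We also do not know whether the factor $1+\Lambda$ can be removed; it can be large for deep networks whose variances grow exponentially. Finally, the polynomial in Theorem 3 has large degree, and we have not studied the practical performance of either algorithm.

## Appendix A. Proof of Theorem 3

We use one elementary fact repeatedly. Suppose the eigenvalues of $\Sigma^\star$ lie in $[1/2,3/2]$. If either $\mathrm{KL}(\Theta)$ or $\|\Theta-\Theta^\star\|_F^2$ is below a small absolute constant, then $\Theta$ is positive definite and the two quantities agree up to constant factors. This follows by expanding $x-1-\log x$ at $x=1$.

Since $p^2\ge1/M$, condition (11) gives $n\ge C_1pM^2\ge C_1m/p$. The singular value bound of Section 4.2 then shows that, with probability at least $0.99$,
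$$\|\Sigma^\star-I\|_{\mathrm{op}}\le C\sqrt{m/n}\le1/2\tag{12}$$
in the new coordinates. On this event, $\mathrm{KL}(\hat\Sigma_1^{-1})\le Cm^2/n$. This settles the case $n\ge C_2M^2$.

Assume now that $n<C_2M^2$, and put $s=dp(1+\Lambda)$, where $\Lambda$ still refers to the population. Condition (11) reads
$$n\ge C_1sM^2\log n.\tag{13}$$
Taking $C_1\ge2C_2$ ensures that $p\le s\le1/2$. Since $p^{-d}\le M\le n$, the numbers $Q$, $L$ and $|\mathcal D|$ are $n^{\mathcal O(1)}$. Step 5 is a convex quadratic program of that size, which proves the running-time claim.

**Step 1: the first sample.** Condition on a first sample satisfying (12) and $\mathcal E$, which has probability at least $0.98$. Let $\gamma_j$ be the columns of $\mathcal G^\star$ computed from $\hat\Sigma_1$, and let $\bar\Theta=\sum_j\gamma_j\gamma_j^\top$. By (13), $m\tau\le2\varepsilon/C_1$. The first claim of Lemma 2 therefore gives
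$$\|\bar\Theta-\Theta^\star\|_F^2\le Cm\tau.\tag{14}$$

We next apply Lemma 1 to $\hat\Sigma_1$ and $\mathcal G^\star$. Since $\mathcal P^\star$ is a model on $\mathcal G^\star$, the value of $K(\mathcal G^\star)$ under $\hat\Sigma_1$ is at most the KL divergence from $\mathcal N(0,\hat\Sigma_1)$ to $\mathcal P^\star$. By (12), this is at most $Cm^2/n\le Cpm$. Also by (12), the total correlation per node of $\hat\Sigma_1$ in the original variables is at most $\Lambda+\log3$. Hence
$$\sum_jh_j\le Cpm(1+\Lambda).\tag{15}$$

**Step 2: representing the true columns.**

**Lemma 4.** *With probability at least $0.96$ over the random sets, $\dim\mathcal S\le C(pm^2+mL)$, and Step 5 of Algorithm 2 has a feasible pair $(\Theta',\beta')$ with*
$$\|\Theta'-\bar\Theta\|_F^2\le C/n,\qquad\|\beta'\|_1\le Cm\sqrt s.$$

*Proof.* Extend $T_1',T_2',\dots$ to an infinite independent sequence. Fix $j$, and let $T'$ be the first of these sets that contains $\mathrm{pa}(j)$ and omits $j$. Each set qualifies with probability at least $p^d/2$. So, with probability at least $0.99$, the set $T'$ is among the first $L$ for every $j$. By (3), $\mathbb E\|\Pi_{T'}\gamma_j\|^2\le h_j$.

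List the parents of $j$ as $a_1,\dots,a_k$, and put $P_i=\{a_1,\dots,a_i\}$ with $P_0=\emptyset$. For any set $T$, telescoping gives
$$(\Pi_{T'}-\Pi_T)\gamma_j=\sum_{i=1}^k(\Pi_{T\cup P_i}-\Pi_{T\cup P_{i-1}})\gamma_j+(\Pi_{T'}-\Pi_{T\cup P_k})\gamma_j.\tag{16}$$
If $T$ is $p$-random and $P$ is fixed, then $T\cup P$ has the law of $T$ conditioned on $P\subseteq T$. Therefore, given $T'$, the left side of (16) has the same mean as
$$F_j(T)=\sum_{i=1}^k\frac{\mathbf 1\{P_{i-1}\subseteq T\}}{p^{i-1}}(\Pi_{T\cup\{a_i\}}-\Pi_T)\gamma_j+\frac{\mathbf 1\{P_k\subseteq T\}}{p^k}(\Pi_{T'}-\Pi_T)\gamma_j .$$
The $i$th term of $F_j(T)$ is a multiple of $r_{a_i|T}$. The last term is a multiple of $r_{j|T}-r_{j|T'}$, by the first equality in (2), which also holds when $j\in T$.

Let $f_j(T)$ be the sum of the norms of these $k+1$ terms, so that $f_j(T)\le(d+1)p^{-d}$. By the same change of measure, its mean equals the mean sum of the norms of the terms on the right of (16). The first $k$ of those terms are mutually orthogonal components of $\Pi_{T\cup P_k}\gamma_j$. By (3), and allowing for the event $j\in T$, we have $\mathbb E\|\Pi_{T\cup P_k}\gamma_j\|^2\le h_j+p$. The Cauchy–Schwarz inequality gives
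$$\mathbb E[f_j(T)\mid T']\le(\sqrt d+1)\sqrt{h_j+p}+\|\Pi_{T'}\gamma_j\|.\tag{17}$$

Now define
$$t_j=\frac1Q\sum_{i=1}^Qf_j(T_i),\qquad z_j=(\Pi_{T'}-\bar\Pi)\gamma_j-\frac1Q\sum_{i=1}^QF_j(T_i).$$
Given $T'$, each is an average of $Q$ independent terms of size at most $(d+2)p^{-d}\le2M^2$, and $z_j$ has mean zero. Together with (17), this yields
$$\mathbb E\|z_j\|^2\le\frac4{M^2n},\qquad\mathbb Et_j^2\le Cd(h_j+p).$$
Moreover, $\dim U\le2\operatorname{tr}\bar\Pi$ and $\mathbb E\operatorname{tr}\bar\Pi=pm$. By (15) and Markov's inequality, with probability at least $0.97$,
$$\sum_j\|z_j\|^2\le\frac C{Mn},\qquad\sum_jt_j^2\le Cms,\qquad\dim U\le Cpm.\tag{18}$$
The dimension claim follows because $\dim\mathcal S\le m\dim U+mL$.

The operator $A$ has norm at most 2, and $A(I-\bar\Pi)$ is the projection onto $U^\perp$. Applying $A$ to the definition of $z_j$ gives
$$\gamma_j':=\gamma_j-Az_j=u_j+\xi_j+b_j,$$
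where $u_j$ is the projection of $\gamma_j$ onto $U$, and
$$\xi_j=A(I-\Pi_{T'})\gamma_j=Ar_{j|T'}/\sigma_j,\qquad b_j=\frac1Q\sum_iAF_j(T_i).$$
Here $\xi_j$ is a vector of $\mathcal D$ times a coefficient of size at most 1. The vector $b_j$ is a combination of vectors of $\mathcal D$ whose coefficients have absolute sum at most $t_j$.

Let $\Theta'=\sum_j\gamma_j'\gamma_j'^\top$. In the expansion
$$\gamma_j'\gamma_j'^\top=\big[u_j\odot(u_j+2\xi_j+2b_j)+\xi_j\xi_j^\top\big]+2\,\xi_j\odot b_j+b_jb_j^\top,$$
the bracket belongs to $\mathcal S$. Hence, by (18) and $s\le1$,
$$\|\beta'\|_1\le\sum_j(2t_j+t_j^2)\le Cm\sqrt s.$$
Finally, $\|\Theta'-\bar\Theta\|_F\le\sum_j(4\|z_j\|+4\|z_j\|^2)\le C/\sqrt n$, again by (18). ∎

**Step 3: the second sample.** Condition also on the event of Lemma 4. Write $Y=\bar Y-W$, where $\bar Y=2I-\Sigma^\star$ and $W=\hat\Sigma_2-\Sigma^\star$. Since $\Theta^\star-\bar Y=\Theta^\star(I-\Sigma^\star)^2$, inequality (12) and $m/n\le p$ give
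$$\|\Theta^\star-\bar Y\|_F^2\le Cm^3/n^2\le Cpm^2/n.\tag{19}$$

For fixed symmetric $H$, the variable $\operatorname{tr}(HW)$ has mean zero and variance $2\operatorname{tr}((H\Sigma^\star)^2)/n\le5\|H\|_F^2/n$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013),
$$|\operatorname{tr}(HW)|\le C\|H\|_F\big(\sqrt{t/n}+t/n\big)$$
with probability at least $1-2e^{-t}$.

Let $P_{\mathcal S}$ be the Frobenius projection onto $\mathcal S$. Every atom $u\odot v$ with $u,v\in\mathcal D$ has Frobenius norm at most 4. By Markov's inequality and a union bound, with probability at least $0.98$,
$$\|P_{\mathcal S}W\|_F^2\le\frac{C\dim\mathcal S}n,\qquad\max_{u,v\in\mathcal D}\big|\operatorname{tr}\big(W\,(I-P_{\mathcal S})(u\odot v)\big)\big|\le\mu.\tag{20}$$

Compare the solution $(\hat\Theta,\hat\beta)$ with $(\Theta',\beta')$. Expanding the squares gives
$$\|\hat\Theta-\bar Y\|_F^2\le\|\Theta'-\bar Y\|_F^2+2\operatorname{tr}\big(W(\Theta'-\hat\Theta)\big)+2\mu\big(\|\beta'\|_1-\|\hat\beta\|_1\big)+\frac1n.$$
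By (20), the trace is at most $\|P_{\mathcal S}W\|_F\|\Theta'-\hat\Theta\|_F+\mu(\|\beta'\|_1+\|\hat\beta\|_1)$. The terms in $\|\hat\beta\|_1$ cancel. The triangle inequality and Young's inequality then give
$$\|\hat\Theta-\bar Y\|_F^2\le C\big(\|\Theta'-\bar Y\|_F^2+\|P_{\mathcal S}W\|_F^2+\mu\|\beta'\|_1+1/n\big).$$
Combining this with (14), (19), (20) and Lemma 4,
$$\|\hat\Theta-\Theta^\star\|_F^2\le C\Big(m\tau+\frac{pm^2}n+\frac{mp^{-d}\log n}n+m\sqrt{\frac{s\log n}n}\Big).$$

We have $m=\varepsilon M$ and $Mp^{-d}=pM^2$. By (13), each of the first three terms in parentheses is at most $2\varepsilon/C_1$, and the last is at most $\varepsilon/\sqrt{C_1}$. For large enough $C_1$, the fact stated at the start of this appendix shows that $\hat\Theta$ is positive definite and $\mathrm{KL}(\hat\Theta)\le\varepsilon$. The failure probabilities sum to at most $0.08$. ∎
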